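# Two Cut Layers Make Local-Loss Workload Balancing Dynamically Universal, Even on Identical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** ComDML shortens decentralized training by letting each slow agent cut the network, train the lower part on a local loss, and hand the upper part to a faster agent. Cuts are chosen from running times alone, and all models are then averaged. We ask whether this choice can by itself prevent convergence, and answer the question for tanh networks with linear heads, of any depth and widths. All agents have the same data and exact gradients. If at most one cut position is in use, every bounded run with a small step converges. If two are in use, in any proportions, training is universal: given enough input coordinates, suitable labels make it reproduce any smooth flow on a closed manifold, to any accuracy, on an attractor. The decision boundary can therefore oscillate forever or move chaotically. Non-convergence persists under cross-entropy loss, large I.I.D. samples, local steps and arbitrarily small learning rates. Rescaling each layer's gradient restores convergence for any fixed set of cuts.

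## I. Introduction

Synchronous collaborative training advances at the pace of its slowest device. ComDML, due to Sajjadi Mohammadabadi, Yang, Yan and Zhang [1], shortens the wait by pairing slow agents with fast ones. The slow agent trains the layers below a cut through an auxiliary head. Its partner trains the layers above the cut on the forwarded activations, and also trains its own complete model. Each pair selects the cut that minimizes its running time. In Table I of [1], the best choice offloads 37 layers for one pair and 19 for another.

Convergence proofs for local-loss training usually rest on a one-way dependence: the lower part ignores the upper part, so the two can be analyzed in order [2], [3]. The analyses of ComDML and of its server-based relative DTFL [4] treat each cut in this way, and assume that the lower part's output distribution converges. Averaging removes the one-way dependence. A layer between two cuts belongs to the lower part for one pair and to the upper part for another.

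This raises a question about the scheduler. *Can differences in hardware alone, with no differences in data, stop training from converging? If so, which assignments of cuts are safe?*

In this paper, we give an exact answer. An assignment is safe for all data if and only if it uses at most one cut position. With one position, training is a rescaled gradient descent. With two, it can imitate any smooth dynamical system. The architecture, loss, input distribution and shares of the agents are all fixed in advance, and only the labels are chosen.

The proof has two main parts. First, a single weight between the cuts can act as a feedback signal that destroys the gradient structure. Second, the neurons of a tanh network are algebraically independent functions at suitable weights. One label function can therefore shape the auxiliary loss and the main loss separately.

## II. Background and Related Work

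### A. Local-Loss and Split Training

Guarantees for local losses with a common partition appear in [2], [3], and more recently in [5], [6]. Guarantees for client-specific or changing cuts [7], [8] concern methods that return the true gradient across the cut. When true gradients are returned and full replicas are averaged, the iterates do not depend on the cut [9], [10]. For Forward-Forward learning, [11] identifies a plateau caused by concurrent layer updates. We know of no earlier result that determines the possible long-run behavior of averaged local-loss training with several cuts.

### B. Complex Dynamics in Learning

Optimization with several losses can cycle [12]. Competitive systems [13] and learning in matrix games [14] can reproduce very general dynamics. Those constructions design the interactions or payoffs. Here all losses come from one prescribed network and share the same labels.

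We borrow several ideas. Realizing prescribed dynamics by adding one feedback term to a simple system appears in [15], [16]. Independence of tanh neurons underlies identifiability results such as [17]; we derive the form we need from Ax's theorem [18]. The one-cut argument is that of a weighted potential game [19]. Our aggregation rule adapts the coverage normalization of HeteroFL [20].

## III. Workload Balancing with Several Cuts

### A. Network and Losses

The network has $L$ hidden layers of arbitrary widths:
$$h_0=x\in\mathbb R^d,\qquad h_\ell=\tanh(W_\ell h_{\ell-1}),\qquad F_m=a_m^\top h_m .$$
The main predictor is $F_L$. For $m<L$, the vector $a_m$ is the auxiliary head of cut $m$. With $\theta=(W,a)$, the losses are
$$f_m(\theta)=\mathbb E\big[\varphi(F_m(x))-Y F_m(x)\big].$$
Up to constants, $\varphi(s)=s^2/2$ gives the squared loss. The choice $\varphi(s)=\log\cosh s$ gives the cross-entropy $\log(1+e^{-2YF_m})$ for $Y=\pm1$.

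### B. The Averaged Update

For $m<L$, let $p_m$ be the fraction of agents that cut after layer $m$. Thus an offloaded part contains at least one hidden layer. Let $p_L$ be the fraction that do not cut. We call $p$ the *profile* and put
$$\mathcal C=\{m<L:p_m>0\},\qquad q_\ell=p_L+\sum_{m<\ell}p_m .$$

Layer $\ell$ receives the main-loss gradient from a fraction $q_\ell$ of the agents. One local step followed by averaging gives $\theta^{r+1}=\theta^r-\eta G(\theta^r)$, where
$$G_{W_\ell}=q_\ell\nabla_{W_\ell}f_L+\sum_{m\in\mathcal C}p_m\nabla_{W_\ell}f_m,\qquad G_{a_m}=\kappa_m\nabla_{a_m}f_m . \tag{1}$$
Unused heads are omitted, and $\kappa_L=1$. An auxiliary head has $\kappa_m=1$ if it is averaged among its users, and $\kappa_m=p_m$ if it is averaged among all agents. We allow any $\kappa_m>0$.

### C. Safe Profiles

The small-step limit of training is
$$\dot\theta=-G(\theta). \tag{2}$$
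A profile is *safe* if, for every bounded data distribution, every bounded solution of (2) converges.

## IV. Dynamics of Workload Balancing

### A. Convergence Analysis

**Assumption 1 (Identical data).** All agents have the same compactly supported distribution of $(x,Y)$.

**Assumption 2 (Analytic loss).** The function $\varphi$ is real analytic, with $\varphi'(0)=0$ and $\varphi''(0)=1$.

**Assumption 3 (Uncut agents).** We have $p_L>0$. Pairing in ComDML gives $p_L\ge1/2$.

Consider a compact invariant $C^2$ manifold without boundary. Let $D_T$ and $D_N$ be the maps that the derivative of the time-$s$ flow induces on its tangent and quotient normal spaces. The manifold is *normally attracting* if, for some $s>0$,
$$\|D_N\|\max\{1,\|D_T^{-1}\|^2\}<1$$
at each of its points. Such a manifold attracts an open neighborhood.

**Theorem 1 (One cut or two).** Suppose that Assumptions 1–3 hold.

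- **At most one cut.** If $|\mathcal C|\le1$, every bounded solution of (2) converges to a critical point of
$$\Phi=p_Lf_L+\sum_{m\in\mathcal C}p_mf_m .$$
The same holds for iterates that stay in a ball, provided $\eta$ is below a threshold depending on that ball.

- **Two or more cuts.** Suppose $|\mathcal C|\ge2$. Fix any input law $\mu$ whose support is compact with nonempty interior. Let $X$ be a smooth vector field on a closed manifold $M$ with $2\dim M+2\le d$, and let $\mathcal U$ be a $C^1$ neighborhood of $X$. There is a polynomial $y$, with $|y|\le1$ on $\operatorname{supp}\mu$, such that the following hold whenever $\mathbb E[Y\mid x]=y(x)$.
  1. The flow (2) has a normally attracting manifold $\mathcal M$ diffeomorphic to $M$.
  2. Its vector field on $\mathcal M$, pulled back to $M$ and multiplied by a positive constant, lies in $\mathcal U$.
  3. The map $\theta\mapsto\nabla_xF_L(0)/\|\nabla_xF_L(0)\|$ embeds $\mathcal M$ in the unit sphere.

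In particular, for $d\ge4$, a profile is safe if and only if $|\mathcal C|\le1$.

The proof is in the Appendix. Since $|y|\le1$, the labels may be binary. The vector in item 3 is the normal to the decision boundary at the origin, so the motion changes the classifier itself.

### B. Finite Data, Local Steps and Dynamic Schedules

**Corollary 1 (Robustness).** Take the distribution given by the second part of Theorem 1.

- **Finite data.** Give each agent $N$ I.I.D. samples, either shared or drawn independently. Items 1–3 hold for the empirical flow with probability tending to one as $N\to\infty$.
- **Finite steps.** Suppose no field in $\mathcal U$ has a zero. Allow any fixed number of local gradient steps per round, and any periodic schedule whose time average is $(p,\kappa)$. There is an open set of initial points from which, for every sufficiently small $\eta$, the iterates are bounded and $F_L$ does not converge in $L^2(\mu)$.

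Thus a single pair of agents suffices if its cut alternates between two positions.

### C. A Convergent Aggregation Rule

**Corollary 2 (Rescaled aggregation).** Fix any profile. Multiply every main-loss gradient for $W_\ell$ by $p_L/q_\ell$ before averaging. Then the first conclusion of Theorem 1 holds for any number of cuts.

Agents need only know how many pairs use each cut. Under pairing, the factors lie in $[1/2,1]$. No gradient crosses a cut, and all offloaded work still enters the average.

## V. Examples and Scope

### A. Cycles and Chaos

Taking $M$ to be a circle and $X$ a rotation gives an attracting periodic orbit for $d\ge4$.

Next take the geodesic flow on the unit tangent bundle of a closed hyperbolic surface. It is an Anosov flow in dimension three, and the Anosov property is $C^1$-open. For $d\ge8$, training therefore has a uniformly hyperbolic chaotic attractor.

### B. A Strongly Convex Example

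A small example outside the network model shows that convexity does not remove the effect. Take three scalar blocks, no heads, $p=(\frac14,\frac14,\frac12)$, and
$$f_1=\tfrac{w_1^2}{200},\quad f_2=\tfrac{(4w_1+5w_2)^2}{2}+\tfrac{w_1^2+w_2^2}{200},\quad f_3=\tfrac{(w_1+w_2)^2}{2}+\tfrac{\|w\|^2}{200}.$$
Each loss is strongly convex in its variables and is minimized at zero. On $(w_1,w_2)$, the field (1) is multiplication by
$$\frac14\begin{pmatrix}18.04&22\\23&28.04\end{pmatrix}.$$
The determinant is negative, so there is a negative eigenvalue. For every $\eta>0$, almost every run diverges exponentially.

### C. Scope

Theorem 1 is a worst-case statement. Its labels carry a weak signal, the motion may be very slow, and we give no lower bound on the size of the basin. It does not cover ReLU networks or minibatch noise. It is consistent with the experiments in [1], and with the theorem there, which assumes that the lower part's output converges. It shows that convergence of the averaged model does not follow from identical data and small steps.

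## VI. Conclusion

Under local-loss training, the choice of cuts determines whether the averaged update has a potential. One cut position preserves a potential, while two permit arbitrary smooth dynamics at every width. A scheduler can avoid this by using a common cut or by rescaling each layer's main-loss gradient. Whether such attractors are often reached from standard initializations on natural data remains open.

## Appendix

### A. Published Results Used

**(T1) Persistence** [21], [22]. A normally attracting manifold of a vector field or local diffeomorphism persists under $C^2$-small perturbations. The new manifold is $C^2$-close, is normally attracting, and attracts a fixed neighborhood. For flows, the induced fields are therefore $C^1$-close.

**(T2) Slow manifolds** [23]. Consider a smooth system
$$\dot z=\epsilon^2A(z,\xi,\epsilon),\qquad \dot\xi=B(z,\xi,\epsilon).$$
Suppose $B(z,\xi_0(z),0)=0$, and $\partial_\xi B$ has spectrum in the open left half-plane along this graph. Over a compact set and for small $\epsilon$, there is a locally invariant graph $\xi_\epsilon$ tending to $\xi_0$ in $C^3$. Its transverse contraction rate is bounded away from zero. By (T1), a normally attracting manifold of the *reduced field* $A(z,\xi_0(z),0)$ thus lifts to one of the full system. After rescaling time, the induced fields are $C^1$-close.

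**(T3) Embedding** [24, Thm. 3]. On a closed $k$-manifold, for a generic pair of a $C^{2k+1}$ field $X$ and function $\chi$, the map $(\chi,X\chi,\dots,X^{2k}\chi)$ is an embedding. This property is open, so the pair may be taken smooth.

**(T4) Transcendence** [18]. If $s_1,\dots,s_N\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then the $s_i$ and $e^{s_i}$ generate a field of transcendence degree at least $N$ over $\mathbb C(t)$.

**(T5) Analytic descent** [25]. Bounded gradient-flow trajectories of a real analytic function converge to critical points. So do gradient-descent iterates that stay in a ball, if the constant step is at most the reciprocal of the gradient's Lipschitz constant there.

### B. What the Labels Can Control

Assume $|\mathcal C|\ge2$ and let $\bar m=\max\mathcal C$. Then $2\le\bar m<L$ and $q_{\bar m}>q_1>0$.

Write $x=(t,x')$ with $x'\in\mathbb R^n$ and $n=d-1$. Fix hidden weights $W^*$ as follows. The columns of $W_1^*$ that multiply $x'$ are zero. All other entries of $W^*$ are positive and linearly independent over $\mathbb Q$. The activations at $W^*$ depend only on $t$, and we denote them by $h^*(t)$.

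Write $W=W^*+(z,\zeta)$. Here $z\in\mathbb R^n$ holds the weights from $x'$ to neuron $(1,1)$, and $\zeta$ holds all other perturbations. Let $\zeta_u$ be the perturbation of the $(1,1)$ entry of $W_{\bar m}$.

**Lemma 1.** The function $t$ and all the functions $h^*_{\ell,i}(t)$ are algebraically independent. Each matrix $S_m=\mathbb E_\mu[h_mh_m^\top]$ is positive definite at every point $(z,0)$.

*Proof.* Suppose independence holds below layer $\ell$. The pre-activations $s_i$ of the $N$ neurons in layers $1,\dots,\ell$ vanish at $t=0$. Each is a linear form in the preceding layer's outputs. The induction hypothesis and the choice of $W^*$ make them linearly independent over $\mathbb Q$.

Both $s_i$ and $e^{2s_i}=(1+h_i^*)/(1-h_i^*)$ lie in the field generated over $\mathbb C(t)$ by these $N$ activations. By (T4), the activations are algebraically independent over $\mathbb C(t)$. This completes the induction.

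A linear relation among the entries of $h_m$ on $\operatorname{supp}\mu$ extends to $\mathbb R^d$ by analyticity. Setting $x'=0$ shows that it is trivial. ∎

A *probe* $\nu$ is a finite linear combination of values and partial derivatives in $x$ at points of $\mathbb R^d$. For a neuron $o$, the quantity $\nu[h_o]$ is an analytic function of $(z,\zeta)$.

**Lemma 2.** Let $o$ be a hidden neuron and $A$ a polynomial. Let $P$ and $j$ be as in one of these cases:

- (a) $P=A(z)$ and $j=0$.
- (b) $P=\zeta_uA(z)$ and $j=1$, where $o=(m,1)$ with $m\ge\bar m$.
- (c) $P=\sum_e\zeta_e^2$ and $j=2$. The sum runs over the coordinates of $\zeta$ that enter one given neuron, which is $o$ or lies in a lower layer.

Then there is a probe such that, locally uniformly in $z\in\mathbb R^n$,
$$\nu[h_o]=P+O(\|\zeta\|^{j+1}),\qquad \nu[h_{o'}]=O(\|\zeta\|^{j+1})\quad(o'\ne o).$$

*Proof.* By linearity, assume $A$ is homogeneous.

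*Free activations.* Define
$$T(c,\tau)=\frac{c+\tanh\tau}{1+c\tanh\tau}=\sum_{k\ge0}T_k(c)\tau^k .$$
Then $T(\tanh s,\tau)=\tanh(s+\tau)$, $T(\pm1,\tau)=\pm1$, and $T^2=1-\partial_\tau T$. Also $T_0=c$ and $T_{k+1}=(1-c^2)T_k'/(k+1)$, so $T_k$ has degree $k+1$.

Hence $1,T_0,T_1,\dots$ is a basis of $\mathbb R[c]$. Let $\lambda_k$ extract the coefficient of $T_k$. It satisfies
$$\lambda_k[1]=0,\qquad\lambda_k[T(c,\tau)]=\tau^k .$$

Introduce one variable $c_{\ell,i}$ per neuron. Put $\tilde h_0=c_0=x$ and
$$\tau_\ell=W_\ell\tilde h_{\ell-1}-W_\ell^*c_{\ell-1},\qquad \tilde h_{\ell,i}=T(c_{\ell,i},\tau_{\ell,i}).$$
These are formal power series in $(z,\zeta)$ with coefficients in $\mathbb R[x,c]$. Substituting $c=h^*(t)$ gives the Taylor series of the true activations.

We first find a linear functional $\Lambda$ on $\mathbb R[x,c]$, applied coefficientwise, such that
$$\Lambda[\tilde h_o]=\pi P,\qquad\Lambda[\tilde h_{o'}]=0\quad(o'\neq o). \tag{3}$$
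Throughout, $\pi$ denotes a product of entries of $W_2,\dots,W_L$, so $\pi=\pi^*+O(\|\zeta\|)$ with $\pi^*>0$. Any variable not mentioned below is evaluated at $1$.

*Paths.* Take a path from a neuron $(\ell,i)$ up to $o$. Apply $\lambda_k$ with $k\ge1$ in the variable of its bottom neuron, and $\lambda_1$ in those of its other neurons.

Off-path neurons in layers $\ge\ell$ equal $1$. The remaining neurons other than $o$ do not depend on $c_o$. The functional at $o$ therefore annihilates every $\tilde h_{o'}$ with $o'\ne o$.

Along an edge of the path with weight $w$, the upper $\tau$ equals $wT(c,\tau)-w^*c$ plus terms free of $c$. Here $c$ and $\tau$ belong to the lower neuron. For $k\ge1$, $\lambda_k$ maps this expression to $w\tau^k$. Working downward, we find that $\tilde h_o$ becomes
$$\pi\,\tau_{\ell,i}^k. \tag{4}$$

*Case (a).* For $A=1$, apply $\lambda_0$ at $o$. Otherwise start the path at $(1,1)$ and evaluate at $x=(0,x')$. This gives $\pi(z^\top x')^k$. Such powers span the homogeneous polynomials of degree $k$.

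*Case (c).* Use (4) with $k=2$. If $\ell=1$, sum over the relevant coordinate vectors $x$. If $\ell\ge2$, average $c_{\ell-1}$ over all sign vectors. For these vectors, $\tau_\ell=(W_\ell-W_\ell^*)c_{\ell-1}$, so the average is the required sum of squares.

*Case (b).* Use (4) with bottom neuron $(\bar m,1)$ and exponents 1 and 2. In layer $\bar m-1$, average all variables but the first over signs. Let $c,\tau$ belong to neuron $(\bar m-1,1)$, and let $w=w^*+\zeta_u$. Up to terms free of $c$, the two results are
$$E_1=\pi(wT-w^*c),\qquad E_2=\pi(wT-w^*c)^2 .$$
The identity $\lambda_0[E_1]=\pi\zeta_u$ handles $A=1$.

For $k\ge1$, the identities $T^2=1-\partial_\tau T$ and $c^2=1-T_1$ give
$$\lambda_{k+1}[E_2]=-(k+1)\pi w^2\tau^k-2\pi ww^*R(\tau),$$
where $R=\lambda_{k+1}[cT]=\sum_{i\ge1}r_i\tau^i$. The functional $\sum_i r_i\lambda_i$ is well defined on polynomials and maps $E_1$ to $\pi wR$.

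Linear combinations therefore produce $\pi w^2\tau^k$. Subtracting $w^*\lambda_k[E_1]=\pi ww^*\tau^k$ leaves $\pi w\zeta_u\tau^k$. If $\bar m=2$, evaluate at $x=(0,x')$ as in case (a). Otherwise take $k=1$ and continue the path down to $(1,1)$. This proves (3).

*From $\Lambda$ to a probe.* Let $D$ be the total degree of $\pi P$. The coefficient of a monomial in $(z,\zeta)$ is homogeneous in $x'$. Its degree is the number of factors of that monomial which are weights on $x'$.

Only finitely many monomials have $\zeta$-degree at most 2 and at most $D$ such factors. Their coefficients lie in $\bigoplus_{|\beta|\le D}x'^\beta E$ for some finite-dimensional $E\subset\mathbb R[t,c]$.

By Lemma 1, the substitution $c=h^*(t)$ is injective on $E$. Hence each functional $Q\mapsto\Lambda[x'^\beta Q]$ on $E$ is a finite combination $\nu_\beta$ of evaluations in $t$. Set
$$\nu=\sum_{|\beta|\le D}\nu_\beta\circ\frac{\partial_{x'}^\beta}{\beta!}\Big|_{x'=0}.$$
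This probe agrees with $\Lambda$ on those coefficients. On coefficients of $x'$-degree above $D$, the probe vanishes by construction and $\Lambda$ vanishes by (3).

Thus $\nu$ satisfies (3) through order two in $\zeta$. This holds near $z=0$, and then for all $z$ by analyticity. Dividing by $\pi^*$ finishes the proof. ∎

**Lemma 3.** Let $h$ list all hidden activations, and let $\mathcal B$ be a closed ball of weights. For every probe $\nu$, the function $\nu[h]$ is a $C^4(\mathcal B)$ limit of functions $\mathbb E_\mu[y(x)h]$ with $y$ polynomial.

*Proof.* Let a continuous linear functional $J$ annihilate all the latter functions. Then $x\mapsto J(h(x;\cdot))$ is real analytic and orthogonal in $L^2(\mu)$ to all polynomials. It vanishes on $\operatorname{supp}\mu$, and hence everywhere. So $J(\nu[h])=0$, and the Hahn–Banach theorem applies. ∎

### C. Proof of Theorem 1

#### 1) At most one cut

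Let $\mathcal C=\{m\}$. Then $q_\ell=p_L$ for $\ell\le m$. For $\ell>m$, we have $q_\ell=1$, and $f_m$ does not depend on $W_\ell$.

Hence $G=\Gamma\nabla\Phi$ for a constant positive diagonal matrix $\Gamma$. Its entries are $1$ below the cut, $1/p_L$ above it, and $\kappa_m/p_m$ on the auxiliary head. If $\mathcal C$ is empty, take $\Gamma=I$. The function $\Phi$ is analytic, so (T5) applies in the coordinates $\Gamma^{-1/2}\theta$.

#### 2) Two or more cuts

Take $\mathcal U$ open. Say that a field *realizes* $X$ if it satisfies items 1 and 2. We build a sequence of such fields, fixing each parameter before choosing the next.

*Step 1: a gradient field with one feedback term.* By (T3), after a perturbation of $X$ within $\mathcal U$, there is a function $\chi$ for which $\jmath=(\chi,X\chi,\dots,X^{n-1}\chi)$ embeds $M$ in $\mathbb R^n$.

Let $C$ be a companion matrix with ones on the superdiagonal and distinct real eigenvalues. Only the last coordinate of $X\jmath-C\jmath$ can be nonzero. Diagonalizing $C$ therefore gives an embedding $\iota$, a diagonal matrix $\Delta$, a vector $b$ and a smooth function $U$ on $\mathbb R^n$ with
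$$X\iota=\Delta\iota+U(\iota)\,b .$$

Choose a smooth $\alpha$ that equals $-\frac12z^\top\Delta z+\frac\sigma2\operatorname{dist}(z,\iota(M))^2$ near $\iota(M)$, and put
$$V(z)=-\nabla\alpha(z)+U(z)\,b .$$
On $\iota(M)$, the field $V$ induces $X$ for every $\sigma$. Its normal linearization is $-\sigma I$ plus terms independent of $\sigma$. For large $\sigma$, it realizes $X$.

*Step 2: two cuts supply the feedback.* Let $\xi$ have the same coordinates as $\zeta$, and let $\ell(e)$ be the layer of coordinate $e$. For functions $g,f$ of $(z,\xi)$, consider
$$\dot z=-\rho^2\nabla_z(g+q_1f),\qquad \dot\xi_e=-\partial_{\xi_e}(g+q_{\ell(e)}f). \tag{5}$$

Define
$$\beta_m(z)=\big(\mathbf 1^\top S_m(z,0)\mathbf 1\big)^{-1/2},\qquad \gamma(z)=-\frac{b^\top z}{1-q_1/q_{\bar m}} .$$
The denominator is nonzero because there is a second cut below $\bar m$. Take
$$g=\alpha+\xi_u\gamma,\qquad f=\frac{\beta_L}{2}\|\xi-U\mathbf e_u\|^2-\frac{\xi_u\gamma}{q_{\bar m}}. \tag{6}$$

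The fast equations become $\dot\xi_e=-q_{\ell(e)}\beta_L(\xi-U\mathbf e_u)_e$, so the graph $\xi=U(z)\mathbf e_u$ is exponentially attracting. The reduced field on it is
$$-\nabla\alpha-(1-q_1/q_{\bar m})\,U\,\nabla\gamma=V .$$
By the implicit function theorem and (T1), every smooth pair sufficiently $C^4$-close to (6) on a large ball also has an attracting graph whose reduced field realizes $X$.

*Step 3: losses with optimal heads.* Given vector functions $\psi_m(W)$, define
$$\hat f_m=\min_v\big\{\tfrac12v^\top S_mv-v^\top\psi_m\big\}=-\tfrac12\psi_m^\top S_m^{-1}\psi_m .$$
Lemma 1 makes this smooth near $\zeta=0$. Consider the system
$$\dot W_\ell=-q_\ell\nabla_{W_\ell}\hat f_L-\sum_{m\in\mathcal C}p_m\nabla_{W_\ell}\hat f_m . \tag{7}$$
Substituting $\zeta=\rho\xi$ and multiplying the field by $\rho^2$ turns (7) into (5), with the pair $(\sum_{\mathcal C}p_m\hat f_m,\hat f_L)$.

Choose vector functions $R_{\bar m}$ and $R_L$ with
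$$\mathbf 1^\top R_{\bar m}=\frac{g}{p_{\bar m}\beta_{\bar m}},\qquad \mathbf 1^\top R_L=\frac f{\beta_L}.$$
The first sum has the form $A_0(z)+\xi_uA_1(z)$. The second has the form $B_0(z)+\xi_uB_1(z)+\frac12\|\xi\|^2$. Assign the squares of weights entering neuron $(L,i)$ to entry $i$ of $R_L$. Assign all other terms to the first entry of their vector. Every term is then of a type in Lemma 2, except that its coefficient is smooth in $z$ and need not be polynomial.

Put
$$P_m=\beta_mS_m(z,0)\mathbf 1-\varepsilon R_m\quad(m\in\{\bar m,L\}),\qquad P_m=0\quad\text{otherwise}.$$
For $m\in\{\bar m,L\}$,
$$-\tfrac12P_m^\top S_m(z,0)^{-1}P_m=-\tfrac12+\varepsilon\beta_m\mathbf 1^\top R_m+O(\varepsilon^2).$$
Up to additive constants, the resulting pair is $\varepsilon(g,f)+O(\varepsilon^2)$. Fix $\varepsilon$ small enough for Step 2 to apply after rescaling time. Then approximate the smooth coefficients of the $P_m$ by polynomials in $z$, closely enough that Step 2 still applies.

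For each term of each $P_m$, multiply its probe from Lemma 2 by $\rho^{-j}$. Let $\nu^\rho$ be the sum of these probes. Then
$$\nu^\rho[h_m](z,\rho\xi)=P_m(z,\xi)+O(\rho),$$
and the left side extends analytically to $\rho=0$. By (T2), system (7) with $\psi_m=\nu^\rho[h_m]$ realizes $X$ for small $\rho$.

Fix such a $\rho$. Lemma 3 and (T1) give a single polynomial $y_0$ for which (7), with $\psi_m=\mathbb E_\mu[y_0h_m]$ for every $m$, realizes $X$.

*Step 4: trained heads.* Let $y=\delta y_0$ and $a_m=\delta v_m$. By Assumption 2,
$$f_m=\varphi(0)+\delta^2\big[\tfrac12v_m^\top S_mv_m-v_m^\top\psi_m+O(\delta)\big],$$
and the bracket is smooth through $\delta=0$.

In the flow (2), $W$ therefore moves at speed $O(\delta^2)$, while
$$\dot v_m=-\kappa_m(S_mv_m-\psi_m)+O(\delta).$$
The graph $v_m=S_m^{-1}\psi_m$ is exponentially attracting. On this graph, the $W$-gradient of the limiting bracket is $\nabla\hat f_m$, so the reduced field is (7).

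By (T2), the flow (2) realizes $X$ for small $\delta$. Decreasing $\delta$ also ensures $|y|\le1$ on $\operatorname{supp}\mu$. This proves items 1 and 2.

*Step 5: the decision boundary.* Every approximation above can be made arbitrarily accurate. We may thus assume that the coordinates $(z,\zeta,v_L)$ of $\mathcal M$ are $C^1$-close to $(\iota,0,\beta_L(\iota)\mathbf 1)$.

We have $\nabla_xF_L(0)^\top=a_L^\top W_L\cdots W_1$. At the reference points, this is a positive multiple of $(1,c_*\iota)$ for a constant $c_*>0$. Its normalization is an embedding of $M$. Embeddings of a closed manifold are $C^1$-open, which proves item 3.

The characterization of safe profiles follows by taking a rotation of the circle. ∎

### D. Proofs of the Corollaries

*Corollary 1.* Sample gradients and their derivatives are uniformly bounded on compact parameter sets. By the uniform law of large numbers, the empirical field tends to $G$ in $C^2$ near $\mathcal M$. Now apply (T1).

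For finite steps, one period of the schedule acts as $\theta\mapsto\theta-c\eta G(\theta)+O(\eta^2)$ in $C^2$. Here $c$ is the number of local steps in a period. Since $G$ has no zero on $\mathcal M$, we can choose $s>0$ so that the time-$s$ map has no fixed point there.

The map $\Psi_\eta$ formed by $\lfloor s/(c\eta)\rfloor$ periods tends to the time-$s$ map in $C^2$. By (T1), for small $\eta$ it has an invariant manifold near $\mathcal M$ that attracts a fixed neighborhood. This manifold contains no fixed point of $\Psi_\eta$ and satisfies item 3. By item 3 and analyticity, distinct points on it have distinct predictors in $L^2(\mu)$.

If the predictors along an attracted orbit converged, that orbit of $\Psi_\eta$ would have exactly one accumulation point. This point would be fixed, a contradiction. ∎

*Corollary 2.* The rescaling replaces $q_\ell$ by $p_L$ in (1). The field becomes $\Gamma\nabla\Phi$, with $\Gamma=1$ on hidden weights and $\Gamma=\kappa_m/p_m$ on head $m$. Apply (T5). ∎
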